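# The least KL flatness factor of a lattice within 3 dB of the secrecy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luzzi, Ling and Bloch proved that the Kullback–Leibler (KL) flatness factor of a lattice can be made to vanish at every volume-to-noise ratio $\gamma<2\pi e$. We study how small it can be. For every fixed $\gamma\in(\pi e,2\pi e)$ other than the critical value $2\pi\sqrt e$, we determine its infimum over all $n$-dimensional lattices up to a factor $1+o(1)$, and show that random lattices attain it. For $\pi e<\gamma<2\pi\sqrt e$, where the standard converse and the random coding bound have different exponents, the infimum is asymptotic to $\frac12(\gamma/4\pi)^{n/2}$. The main tool is a comparison for individual lattices. If the KL flatness factor at $\sigma$ is at most $c^n$, for a fixed $c<(\sqrt e/2)^{1/2}$, then it is asymptotic to half the $L^\infty$ flatness factor at $\sqrt2\sigma$. This threshold for $c$ is optimal. For the $L^1$ flatness factor we obtain upper and lower exponents that do not match, but whose ratio tends to one as $\gamma\to2\pi e$.

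## I. Introduction

Gaussian noise reduced modulo a lattice becomes nearly uniform once its variance is large enough. This fact underlies the smoothing parameter of lattice-based cryptography [2] and the flatness factor used in wiretap coding [3]. Both measure uniformity in the $L^\infty$ sense, which confines the volume-to-noise ratio (VNR) to $\gamma<2\pi$. Luzzi, Ling and Bloch [1] studied the $L^1$ and KL versions of the flatness factor (see also [4]–[6]). They raised the threshold to $2\pi e$ and used this to reach the secret key capacity of Gaussian sources. Their proof makes the KL flatness factor decay like $\exp(-cn/(\log n)^{2+\eta})$ [1, Appendix C].

We consider here how far this decay can be improved by any lattice. The KL flatness factor is the capacity of the mod-$\Lambda$ channel [7]. It is also the sum of the leakage and the non-uniformity of the mod-$\Lambda$ randomness extractor. Our main result gives its least possible value, including the leading constant, for fixed $\pi e<\gamma<2\pi e$ with $\gamma\ne2\pi\sqrt e$.

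*Exponents and the critical rate:* For random codes, the exact resolvability exponents are known in KL divergence [8] and in variational distance [9]. In privacy amplification, the achievable exponent of [10] is matched by a converse when the extraction rate exceeds a critical rate [11]. The same pattern holds for the error exponent of lattices [12], whose known bounds differ by a constant factor even above the critical rate [13]. Below the critical rate, converses are much harder to obtain; see [14], [15] for channel coding, and [16] for the average random lattice.

In our problem the critical rate corresponds to $\gamma=2\pi\sqrt e$. Above this value, the exponent follows from standard arguments, and our contribution is the exact prefactor. Below it, to our knowledge, even the exponent was unknown.

*Comparing flatness factors:* The KL flatness factor at $\sigma$ never exceeds the $L^\infty$ flatness factor at $\sqrt2\sigma$. The analogous bound for the $L^1$ factor appears in [17], and the improvement in [1] comes from avoiding such bounds. We show that below an explicit exponential threshold the KL bound is tight up to a factor $2+o(1)$, for every lattice. The closest earlier comparison is that of Dadush and Regev [18], which together with [19] relates the $L^1$ and $L^\infty$ smoothing parameters up to polylogarithmic factors. It applies at constant accuracy, whereas ours needs exponential accuracy.

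*Relation to the Gaussian core model:* Cohn and de Courcy-Ireland [20] proved that random lattices asymptotically minimize Gaussian energy for sufficiently wide Gaussians. This is a converse for the $L^\infty$ flatness factor. It does not by itself constrain the KL flatness factor, which can be exponentially smaller. Our comparison supplies the missing step, and the restriction $\gamma>\pi e$ is inherited from [20].

*Techniques:* The square of a folded Gaussian is a mixture of Gaussians of half the variance. This classical theta identity is also the basis of [21]. We apply the logarithmic Sobolev inequality [22] to each component of the mixture. To obtain the sharp constant, we weight the mixture by the overlap of two lattice translates, a device borrowed from the theory of spin glasses. Above the critical VNR we instead use convexity along rays.

*Organization:* Section II collects definitions and the results that we quote. Section III proves the comparison theorem. Section IV determines the least KL flatness factor and treats the $L^1$ factor and smaller VNRs. Section V lists open questions. Two computations are deferred to the appendices.

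## II. Preliminaries on lattices and flatness factors

*Notation:* Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$. Throughout, $\mathsf Z\sim\mathcal N(0,I_n)$ and $\mathsf U\sim\mathcal N(0,\frac12I_n)$. We put
$$I(t)=\tfrac12(t-1-\log t),\qquad E_c=I(\tfrac12)=\tfrac12\log2-\tfrac14 .$$
By the Chernoff bound, $\mathbb P\{\|\mathsf Z\|^2\le nt\}\le e^{-nI(t)}$ for $t\le1$, and $\mathbb P\{\|\mathsf Z\|^2\ge nt\}\le e^{-nI(t)}$ for $t\ge1$.

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice of covolume $V$, and let $m$ be the uniform probability measure on $\mathbb T=\mathbb R^n/\Lambda$. We identify functions and sets on $\mathbb T$ with their periodic lifts. Let $f_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$ and let $f_{\sigma,\Lambda}(x)=\sum_{\lambda\in\Lambda}f_\sigma(x+\lambda)$. The VNR is $\gamma=V^{2/n}/\sigma^2$.

**Definition 1 (Flatness factors [1], [3]).** With $p=Vf_{\sigma,\Lambda}$,
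$$\epsilon_\Lambda(\sigma)=\max|p-1|,\qquad \epsilon^1_\Lambda(\sigma)=\int|p-1|\,dm,\qquad \epsilon^{KL}_\Lambda(\sigma)=\int p\log p\,dm .$$

All three are non-increasing in $\sigma$ [1], [3].

**Remark 1.** Suppose that a source is the sum of the eavesdropper's estimate $\hat{\mathsf Z}$ and independent $\mathcal N(0,\sigma^2I_n)$ noise, as in [1]. Let $\bar{\mathsf X}$ be its reduction modulo $\Lambda$. By the chain rule, $\epsilon^{KL}_\Lambda(\sigma)=\mathbb I(\bar{\mathsf X};\hat{\mathsf Z})+\mathbb D(p_{\bar{\mathsf X}}\|m)$.

The flatness factors are unchanged when $\Lambda$ and $\sigma$ are scaled together, so **all proofs take $\sigma=1$** unless $\sigma$ is displayed. We write
$$g(z)=Vf_1(z)=(\gamma/2\pi)^{n/2}e^{-\|z\|^2/2},\qquad p(x)=\sum_{z\in x+\Lambda}g(z).$$
Thus $p$ is the density of $\mathsf Z\bmod\Lambda$ with respect to $m$. We will often use the unfolding identity $\int\sum_{z\in x+\Lambda}h(z)\,dm(x)=\frac1V\int_{\mathbb R^n}h$.

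By Poisson summation, $p(x)=\sum_\xi e^{-\|\xi\|^2/2}e^{i\langle\xi,x\rangle}$, where $\xi$ ranges over $2\pi\Lambda^*$. With $\varphi(u)=u\log u-u+1$, set
$$D=\epsilon^{KL}_\Lambda(1)=\int\varphi(p)\,dm,\qquad \chi=\int(p-1)^2dm=\sum_{\xi\ne0}e^{-\|\xi\|^2}=\epsilon_\Lambda(\sqrt2). \tag{1}$$
Taylor's formula and the bound $\log u\le u-1$ give
$$\frac{(u-1)^2}{2\max(u,1)}\le\varphi(u)\le\min\Big\{(u-1)^2,\ \frac{(u-1)^2}{2\min(u,1)}\Big\}. \tag{2}$$
In particular $D\le\chi$. Also, for $0<\eta\le1$,
$$\varphi(u)\ge\eta^2u/8\quad\text{whenever }|u-1|\ge\eta. \tag{3}$$

**Lemma 1.** Let $w_\lambda=Vf_{\sqrt2}(\lambda)$. For measurable $H\ge0$,
$$\int\sum_{z,z'\in x+\Lambda}g(z)g(z')H(z,z')\,dm(x)=\sum_{\lambda\in\Lambda}w_\lambda\,\mathbb E\,H\big(\mathsf U+\tfrac\lambda2,\mathsf U-\tfrac\lambda2\big).$$

*Proof:* Put $z'=z-\lambda$, unfold the sum over $z$, and use $f_1(u+\frac\lambda2)f_1(u-\frac\lambda2)=f_{\sqrt2}(\lambda)f_{1/\sqrt2}(u)$. ∎

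We quote three results.

**Proposition 1 (Siegel [23]).** Let $n\ge2$, and let $\Lambda$ be a Haar-random lattice of covolume $V$. For measurable $h\ge0$, $\ \mathbb E\sum_{\lambda\ne0}h(\lambda)=\frac1V\int h$.

**Proposition 2 (Cohn and de Courcy-Ireland [20, Theorem 1.2]).** Fix $0<\alpha<4\pi/e$. Every lattice $L\subset\mathbb R^n$ of covolume one satisfies $\sum_{v\in L\setminus\{0\}}e^{-\alpha\|v\|^2}\ge(1-o(1))(\pi/\alpha)^{n/2}$, where the $o(1)$ term depends only on $n$ and $\alpha$.

**Proposition 3 (Gross [22]).** Let $h$ be locally Lipschitz, with $h$ and $\nabla h$ of polynomial growth. Then
$$\mathbb E[h(\mathsf U)^2\log h(\mathsf U)^2]-\mathbb E[h(\mathsf U)^2]\log\mathbb E[h(\mathsf U)^2]\le\mathbb E\|\nabla h(\mathsf U)\|^2 .$$

Taking $L=V^{1/n}\Lambda^*$ and $\alpha=4\pi^2/\gamma$ in Proposition 2 shows that, for fixed $\gamma>\pi e$ and uniformly in $\Lambda$,
$$\chi\ge(1-o(1))(\gamma/4\pi)^{n/2}. \tag{4}$$

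Proposition 1 gives a truncated second moment. Let $B$ be a centered ball. Put $g_1=g\mathbf 1_B$ and $g_2=g-g_1$, and let $p_1,p_2$ be their periodizations. Since $\int p_2^2\,dm=\sum_\lambda\frac1V\int g_2(z)g_2(z+\lambda)\,dz$, a Haar-random lattice satisfies
$$\mathbb E\int(p_2-1)^2dm=\frac1V\int g_2^2+\mathbb P\{\mathsf Z\in B\}^2. \tag{5}$$
When $B$ is empty, this reads $\mathbb E\chi=(\gamma/4\pi)^{n/2}$.

## III. The KL and $L^\infty$ flatness factors of an arbitrary lattice

The following theorem is our first main result. It makes no assumption on the VNR or on the structure of the lattice.

**Theorem 1.** For every $\delta>0$ there exist $C$ and $n_0$ with the following property. If $n\ge n_0$, and a lattice $\Lambda\subset\mathbb R^n$ and $\sigma>0$ satisfy $\epsilon^{KL}_\Lambda(\sigma)\le e^{-n(E_c+\delta)}$, then
$$\left|\frac{\epsilon^{KL}_\Lambda(\sigma)}{\epsilon_\Lambda(\sqrt2\sigma)}-\frac12\right|\le\frac C{\sqrt{\log n}} .$$

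The constant $E_c$ cannot be lowered; see Remark 3.

We first describe the idea. By (1) and (2), it suffices to show that almost all of $\chi$ comes from the region where $p$ is close to $1$. The complement of that region has exponentially small measure. Under a mixture of Gaussians, a function supported on such a set must have a large gradient. On the other hand, the Fourier expansion of $p$ bounds its derivatives in terms of $\chi$.

In Sections III-A to III-D we assume $D\le e^{-n(E_c+\delta)}$ and, without loss of generality, $\delta\le\frac12$. The letter $C$ denotes constants depending only on $\delta$, and $n$ is large in terms of $\delta$.

### A. Functions supported on small sets

Call a measurable set $A\subset\mathbb T$ *small* if $m(A)\le e^{-n(E_c+\delta/2)}$. Put $a=\delta^2/5$.

**Lemma 2.** Let $h:\mathbb R^n\to\mathbb R$ be as in Proposition 3, and suppose that it vanishes outside the lift of a small set. Then for every $c\in\mathbb R^n$,
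$$an\,\mathbb E\,h(c+\mathsf U)^2\le\mathbb E\|\nabla h(c+\mathsf U)\|^2 .$$

*Proof:* Let $A$ be the small set. The density of $(c+\mathsf Z)\bmod\Lambda$ is a translate of $p$. Hence, by (3),
$$\mathbb P\{c+\mathsf Z\in A\}\le2m(A)+\int_{p\ge2}p\,dm\le2m(A)+8D\le10e^{-n(E_c+\delta/2)} .$$
The ratio of the densities of $\mathsf U$ and $\mathsf Z$ at $z$ is $2^{n/2}e^{-\|z\|^2/2}$. This is at most $e^{n(E_c+\delta/4)}$ when $\|z\|^2\ge n(1-\delta)/2$. Therefore
$$\mathbb P\{c+\mathsf U\in A\}\le e^{-nI(1-\delta)}+10e^{-n\delta/4}\le e^{-an},$$
where we used $I(1-\delta)\ge\delta^2/4$.

Now apply Proposition 3 to $h(c+\cdot)$. By Jensen's inequality, its left side is at least $\mathbb E\,h(c+\mathsf U)^2\cdot\log(1/\mathbb P\{c+\mathsf U\in A\})$. ∎

Let $\psi$ be a Lipschitz function on $\mathbb T$ that vanishes outside a small set. Averaging Lemma 2 over $c\sim m$ gives
$$an\int\psi^2dm\le\int\|\nabla\psi\|^2dm. \tag{6}$$
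Taking instead $c=\lambda/2$, summing with the weights $w_\lambda$ and using Lemma 1 gives
$$an\int\psi^2p^2dm\le\int\|\nabla\psi\|^2p^2dm. \tag{7}$$

The derivatives of $p$ are controlled by the next lemma, which is proved in Appendix A.

**Lemma 3.** Let $M_k=\sum_{\xi\ne0}\|\xi\|^{2k}e^{-\|\xi\|^2}$. If $\chi<e^{-4n}$, then $\max|p-1|\le2(2/e)^n$. Otherwise, $M_k\le3(10n)^k\chi$ for $k=1,2,3$.

In the first case Theorem 1 follows at once from (2). From now on we assume the second case.

### B. Comparison up to a constant

**Lemma 4.** $\chi\le CD$.

*Proof:* By (3), the set $\{p>2\}$ has measure at most $4D$, so it is small. Applying (7) to $\psi=(\log(p/2))_+$ yields
$$an\int\psi^2p^2dm\le\int\|\nabla p\|^2dm=M_1\le30n\chi .$$
Choose $L=L(\delta)>2$ with $a\log^2(L/2)=60$. Then $\int_{p\ge L}p^2dm\le\chi/2$. On $\{p<L\}$, (2) gives $(p-1)^2\le2L\varphi(p)$. Hence $\chi\le2LD+\chi/2$, that is, $\chi\le4LD$. ∎

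As a consequence, every set of measure at most $Cn\chi$ is small.

### C. Weighting by the overlap

The weight $p^2$ detects large values of $p$, but not moderate deviations from $1$. For these we use a second weight. Define the positive semidefinite matrix
$$S(x)=\sum_{z\in x+\Lambda}g(z)\,zz^{\mathsf T}=\nabla^2p(x)+p(x)I_n .$$
With $\|S\|$ denoting the Frobenius norm, define $\Phi>0$ by
$$\Phi^2=\|S\|^2+np^2=\sum_{z,z'\in x+\Lambda}g(z)g(z')\big(\langle z,z'\rangle^2+n\big). \tag{8}$$

**Lemma 5.** $\displaystyle\int_{\Phi>n^{3/4}}\Phi^2dm\le\frac{Cn^2\chi}{\log^2n}$.

*Proof:* The function $\Phi$ is the Euclidean norm of the smooth map $W=(S,\sqrt n\,p)$. The mean of $W$ is $W_0=(I_n,\sqrt n)$, which has norm $\sqrt{2n}$. The Fourier coefficient of $W$ at $\xi$ is $e^{-\|\xi\|^2/2}(I_n-\xi\xi^{\mathsf T},\sqrt n)$, whose squared norm is at most $(2n+\|\xi\|^4)e^{-\|\xi\|^2}$. By Parseval's identity and Lemma 3,
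$$\int\|W-W_0\|^2dm\le Cn^2\chi,\qquad\int\|\nabla\Phi\|^2dm\le\int\|\nabla W\|^2dm\le Cn^3\chi. \tag{9}$$
By the first bound, $\{\Phi>2\sqrt n\}$ has measure at most $Cn\chi$, so it is small. Put $\psi=(\log(\Phi/(2\sqrt n)))_+$.

Fix $\lambda\in\Lambda$, write $z'=z-\lambda$, and let $h(z)=\psi(z)\sqrt{\langle z,z'\rangle^2+n}$. Since $\nabla_z\langle z,z'\rangle=z+z'$,
$$\|\nabla h\|^2\le2\|\nabla\psi\|^2\big(\langle z,z'\rangle^2+n\big)+2\psi^2\|z+z'\|^2 .$$
Apply Lemma 2 to $h$ with $c=\lambda/2$, and sum with the weights $w_\lambda$. This gives
$$\begin{aligned}
an\int\psi^2\Phi^2dm&\overset{(a)}\le2\int\|\nabla\psi\|^2\Phi^2dm+2\int\psi^2\sum_{z,z'\in x+\Lambda}g(z)g(z')\|z+z'\|^2\,dm\\
&\overset{(b)}\le2\int\|\nabla\Phi\|^2dm+4\int\psi^2\Phi^2dm .
\end{aligned}$$
Here (a) follows from Lemma 1 and (8). Step (b) holds because the inner sum is at most $4p\operatorname{tr}S\le4\sqrt n\,p\|S\|\le2\Phi^2$.

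Absorbing the last term and using (9), we get $\int\psi^2\Phi^2dm\le Cn^2\chi$. Finally, $\psi\ge\frac14\log n-\log2$ on $\{\Phi>n^{3/4}\}$. ∎

### D. Proof of Theorem 1

Let $\eta=(\log n)^{-1/2}$ and $A=\{|p-1|>\eta\}$. Then $m(A)\le\chi/\eta^2$, so $A$ is small. On $A$ we have $p\le2|p-1|/\eta$. Together with Lemma 5, this gives
$$\int_Ap^2dm\le\frac{4\chi}{\eta^2},\qquad\int_A\Phi^2dm\le n^{3/2}m(A)+\frac{Cn^2\chi}{\log^2n}\le\frac{Cn^2\chi}{\log^2n}. \tag{10}$$
Since $\nabla p=-\sum_zg(z)z$, the Cauchy–Schwarz inequality shows that $\langle\nabla p,v\rangle^2\le p\,v^{\mathsf T}Sv\le p\Phi$ for every unit vector $v$. Thus $\|\nabla p\|^2\le p\Phi$.

For $\psi=(|p-1|-\eta)_+$ we obtain
$$\int\psi^2dm\overset{(a)}\le\frac1{an}\int_Ap\,\Phi\,dm\overset{(b)}\le\frac{C\chi}{\eta\log n}=C\eta\chi,$$
where (a) is (6), and (b) follows from the Cauchy–Schwarz inequality and (10).

On $\{|p-1|>2\eta\}$ we have $|p-1|\le2\psi$. This set therefore contributes at most $C\eta\chi$ to $\chi$ and, by (2), at most $C\eta\chi$ to $D$. On its complement, (2) gives $\varphi(p)=(\frac12+O(\eta))(p-1)^2$. Hence $|D-\chi/2|\le C\eta\chi$. ∎

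### E. Smoothing parameters

Let $\eta_\varepsilon(\Lambda)$ and $\eta^{KL}_\varepsilon(\Lambda)$ be the least $\sigma$ for which $\epsilon_\Lambda(\sigma)\le\varepsilon$ and $\epsilon^{KL}_\Lambda(\sigma)\le\varepsilon$, respectively.

**Corollary 1.** Fix $\delta>0$. Uniformly over all lattices $\Lambda\subset\mathbb R^n$ and all $0<\varepsilon\le e^{-n(E_c+\delta)}$,
$$\eta_\varepsilon(\Lambda)=\big(\sqrt2+O(1/n)\big)\,\eta^{KL}_\varepsilon(\Lambda).$$

*Proof:* At $\sigma=\eta^{KL}_\varepsilon(\Lambda)$, the KL flatness factor equals $\varepsilon$ by continuity. The bound $D\le\chi$ and Theorem 1 give $\varepsilon\le\epsilon_\Lambda(\sqrt2\sigma)\le3\varepsilon$ for large $n$. In particular, $\eta_\varepsilon(\Lambda)\ge\sqrt2\sigma$.

The dual series shows that $\epsilon_\Lambda(ts)\le\epsilon_\Lambda(s)^{t^2}$ for $t\ge1$ [4, Lemma 2.4]. Taking $t^2=\log\varepsilon/\log(3\varepsilon)=1+O(1/n)$ gives $\eta_\varepsilon(\Lambda)\le t\sqrt2\sigma$. ∎

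The passage from $L^\infty$ to KL in [1] gains a factor $e$ in the VNR threshold. At accuracies beyond the exponent $E_c$, the gain is asymptotically a factor $2$, whichever lattice is used.

## IV. The least KL flatness factor

Let $D_n^*(\gamma)$ be the infimum of $\epsilon^{KL}_\Lambda(\sigma)$ over all lattices $\Lambda\subset\mathbb R^n$ with VNR $\gamma$. We can now state the main result.

**Theorem 2.** Fix $\gamma\in(\pi e,2\pi e)$ with $\gamma\ne2\pi\sqrt e$, and let $y=\log(\gamma/2\pi)$. As $n\to\infty$,
$$D_n^*(\gamma)\sim\begin{cases}\dfrac12\Big(\dfrac\gamma{4\pi}\Big)^{n/2}, & \pi e<\gamma<2\pi\sqrt e,\\[3mm] \dfrac{y}{(1-y)\,|\sin(\pi/y)|}\sqrt{\dfrac\pi n}\;e^{-nI(y)}, & 2\pi\sqrt e<\gamma<2\pi e.\end{cases}$$
Moreover, for a Haar-random lattice with VNR $\gamma$, the ratio $\epsilon^{KL}_\Lambda(\sigma)/D_n^*(\gamma)$ tends to $1$ in probability.

**Remark 2.** The standard converse uses $p\ge g$ and (3) to get $D\ge\frac18\mathbb P\{g(\mathsf Z)\ge2\}$, which has exponent $I(y)$. This exceeds the random coding exponent $\frac12\log(4\pi/\gamma)$ by $I(2y)$. Theorem 2 closes this gap in favor of random coding for $\pi e<\gamma<2\pi\sqrt e$. Since $D_n^*$ is monotone in $\gamma$, it also follows that the exponent at $\gamma=2\pi\sqrt e$ is $E_c$.

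**Remark 3.** Let $\gamma$ be slightly larger than $2\pi\sqrt e$. Then near-optimal lattices have $D=e^{-nI(y)+o(n)}$, with $I(y)$ as close to $E_c$ as we wish. By (4), they also have $\chi/D\ge e^{nI(2y)-o(n)}$. Thus Theorem 1 fails, by an exponential factor, if $E_c$ is replaced with any smaller constant.

### A. Below the critical VNR

**Corollary 2.** For every fixed $0<\gamma<2\pi\sqrt e$,
$$D_n^*(\gamma)\sim\tfrac12\inf_\Lambda\epsilon_\Lambda(\sqrt2\sigma),$$
where the infimum is over lattices with VNR $\gamma$ at $\sigma$.

*Proof:* By (5) and $D\le\chi$, both infima are at most $(\gamma/4\pi)^{n/2}$. We may therefore restrict both to lattices with $D\le2(\gamma/4\pi)^{n/2}$. Since $\frac12\log(4\pi/\gamma)>E_c$, Theorem 1 applies uniformly to these lattices. ∎

Now let $\pi e<\gamma<2\pi\sqrt e$. By (4) and (5), the infimum of $\chi$ is asymptotic to $(\gamma/4\pi)^{n/2}$, which gives the first formula of Theorem 2.

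For a Haar-random lattice, $\chi/(\gamma/4\pi)^{n/2}$ has mean $1$ and is always at least $1-o(1)$. It therefore tends to $1$ in probability. Theorem 1 then gives the last assertion of Theorem 2 in this range.

### B. Achievability above the critical VNR

In this subsection and the next, $y\in(\frac12,1)$ is fixed and $\nu=1/y\in(1,2)$. Note that $g(z)=e^{(ny-\|z\|^2)/2}$. Let $q_n(s)$ be the density of $-\log g(\mathsf Z)$, and write $q_n=q_n(0)$. The following facts are proved in Appendix B.

**Lemma 6.**

1. We have $q_n\sim e^{-nI(y)}/(y\sqrt{\pi n})$, and $q_n(s)/q_n\to e^{(\nu-1)s}$ locally uniformly in $s$.
2. If $h$ is measurable and $0\le h(u)\le C\min\{u^2,u\log(2+u)\}$ for some constant $C$, then
$$\frac1{Vq_n}\int_{\mathbb R^n}h(g(z))\,dz\to\int_0^\infty h(u)u^{-1-\nu}du .$$
3. We have $\displaystyle c_y:=\int_0^\infty\varphi(1+u)u^{-1-\nu}du=\frac{\pi y^2}{(1-y)|\sin(\pi/y)|}$.

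The second formula of Theorem 2 thus states that $D_n^*(\gamma)\sim c_yq_n$.

**Proposition 4.** For a Haar-random lattice, $\mathbb ED\le(c_y+o(1))q_n$.

*Proof:* Fix $0<\eta<1$, and split $g=g_1+g_2$ as in (5) with $B=\{g\ge\eta\}$. Since $\varphi'=\log$,
$$\varphi(p)=\varphi(p_2)+p_1\int_0^1\log(p_2+\tau p_1)\,d\tau .$$
By (2), the mean of $\int\varphi(p_2)\,dm$ is at most the right side of (5).

After unfolding, the integral of the second term is
$$\frac1V\int_Bg(z)\int_0^1\log\big(p_2(z)+\tau p_1(z)\big)\,d\tau\,dz .$$
For $z\in B$, the argument of the logarithm equals $\tau g(z)+\sum_{\lambda\ne0}(g_2+\tau g_1)(z+\lambda)$. It is at least $\tau\eta$, which justifies exchanging the integrals with the expectation. By Proposition 1, its mean is at most $1+\tau g(z)$.

Jensen's inequality and the identity $\int_0^1g\log(1+\tau g)\,d\tau=\varphi(1+g)$ now give
$$\mathbb ED\le\frac1V\int_{g\ge\eta}\varphi(1+g)+\frac1V\int_{g<\eta}g^2+\Big(\frac1V\int_{g\ge\eta}g\Big)^2 .$$
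By Lemma 6, the last term is $O(q_n^2)$, and
$$\limsup_n\frac{\mathbb ED}{q_n}\le c_y+\frac{\eta^{2-\nu}}{2-\nu}.$$
Letting $\eta\to0$ concludes the proof. ∎

### C. Converse above the critical VNR

The constant $c_y$ is what results if each lattice point adds its own peak $g$ to a flat background of height $1$. A lattice could do better only if the other points left a dip under that peak. Convexity along rays rules this out.

**Proposition 5.** Uniformly over all lattices with VNR $\gamma$, $\ D\ge(c_y-o(1))q_n$.

*Proof:* We may assume $D\le2c_yq_n$. Fix $0<\eta<1/225$. Below, $n$ is large in terms of $y$ and $\eta$ only. Put $r_s=\sqrt{ny+2s}$, so that $g=e^{-s}$ on the sphere of radius $r_s$.

*Step 1: most rays reach the flat region.* Let $\mathcal B\subset\mathbb T$ be the set of $x$ such that $|p(x)-1|>\eta$, or such that $g(z)\ge\eta^2$ for some $z\in x+\Lambda$. By (3) and Lemma 6,
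$$\mathbb P\{\mathsf Z\in\mathcal B\}=\int_{\mathcal B}p\,dm\le\frac{8D}{\eta^2}+\frac2V\operatorname{vol}\{g\ge\eta^2\}\le C_\eta q_n,$$
where $C_\eta$ depends only on $\eta$ and $y$.

Let $b(s)$ be the fraction of unit vectors $v$ with $r_sv\in\mathcal B$. Then $\mathbb P\{\mathsf Z\in\mathcal B\}=\int b(s)q_n(s)\,ds$. Fix $\omega\ge\log(1/\eta)$ such that $2C_\eta e^{-(\nu-1)\omega}\le\eta/2$. On $[\omega,4\omega]$ we have $q_n(s)\ge\frac12q_ne^{(\nu-1)\omega}$, so $\int_\omega^{4\omega}b(s)\,ds\le\eta/2$.

As $\omega\ge1$, there are $s_1\in[\omega,2\omega]$ and $s_2\in[3\omega,4\omega]$ with $b(s_1),b(s_2)\le\eta/2$. Write $R_i=r_{s_i}$. Call $v$ *good* if neither $R_1v$ nor $R_2v$ lies in $\mathcal B$. At least a fraction $1-\eta$ of all directions are good. Define
$$G=\{z:\ \sqrt\eta\le g(z)\le1/\eta\ \text{ and }\ z/\|z\|\text{ is good}\}.$$

*Step 2: extrapolation along a good ray.* For $z=r_sv\in G$, let
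$$N=\{\lambda\in\Lambda:g(z+\lambda)\ge\sqrt\eta\},\qquad P=\sum_{\lambda\in N}g(z+\lambda).$$
Since $0\in N$, we have $P\ge\sqrt\eta$. We claim that
$$p(z)\ge1+\rho P,\qquad\text{where }\rho=1-15\sqrt\eta>0. \tag{11}$$
If $P\ge1/\sqrt\eta$, this follows from $p(z)\ge P$.

Otherwise $|N|\le1/\eta$. Let $H(r)=\sum_{\lambda\notin N}g(rv+\lambda)$. Since $v$ is good,
$$H(R_1)\ge1-\eta-|N|\eta^2\ge1-2\eta,\qquad H(R_2)\le1+\eta .$$
The function $\ell(r)=\log H(r)+(r-R_1)^2/2$ is the logarithm of a sum of exponentials of affine functions of $r$, so it is convex. As $|s|\le\omega\le s_1$, convexity gives
$$\ell(r_s)\ge(1+k)\ell(R_1)-k\,\ell(R_2),\qquad k=\frac{R_1-r_s}{R_2-R_1}=\frac{s_1-s}{s_2-s_1}\cdot\frac{R_2+R_1}{R_1+r_s}\in[0,4].$$
The three radii differ by $O(n^{-1/2})$. Therefore
$$\log H(r_s)\ge5\log(1-2\eta)-4\eta-O(1/n),$$
and so $H(r_s)\ge1-15\eta$. It follows that $p(z)\ge1-15\eta+P\ge1+\rho P$, which proves (11).

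*Step 3: integration.* The function $u\mapsto\varphi(1+u)$ is increasing and convex on $[0,\infty)$ and vanishes at $0$. It is therefore superadditive. For $z\in G$, the sum $P$ includes $g(z')$ for every $z'\in G\cap(z+\Lambda)$. Hence (11) implies that, for every $x\in\mathbb T$,
$$\varphi(p(x))\ge\sum_{z\in G\cap(x+\Lambda)}\varphi(1+\rho g(z)).$$
Integrating and unfolding, we find
$$D\ge\frac1V\int_G\varphi(1+\rho g)\ge\frac{1-\eta}V\int_{\sqrt\eta\le g\le1/\eta}\varphi(1+\rho g).$$
By Lemma 6, the right side divided by $q_n$ tends to $(1-\eta)\int_{\sqrt\eta}^{1/\eta}\varphi(1+\rho u)u^{-1-\nu}du$. This tends to $c_y$ as $\eta\to0$. ∎

Propositions 4 and 5 give $D_n^*(\gamma)\sim c_yq_n$. For a Haar-random lattice, $D/D_n^*(\gamma)$ is at least $1$ and has mean $1+o(1)$, so it tends to $1$ in probability. This completes the proof of Theorem 2.

### D. The $L^1$ flatness factor

Let $E(\gamma)=\lim_n-\frac1n\log D_n^*(\gamma)$ for $\pi e<\gamma<2\pi e$. This exponent is given by Theorem 2 and Remark 2.

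**Corollary 3.** Fix $\gamma\in(\pi e,2\pi e)$ and let $\beta=\gamma/(2\pi e)$. The infimum over lattices with VNR $\gamma$ satisfies
$$e^{-nE(\gamma)-o(n)}\le\inf_\Lambda\epsilon^1_\Lambda(\sigma)\le3e^{-nI(\beta)} .$$

*Proof:* Pairing $\lambda$ with $-\lambda$ shows that $p(x)\ge p(0)e^{-\|x\|^2/2}$. If $p(0)>2e^n$, then
$$\tfrac12\le\mathbb P\{\|\mathsf Z\|^2\le2n\}\le\int_{p\ge2}p\,dm\le2\int(p-1)_+\,dm=\epsilon^1_\Lambda(1).$$
Otherwise $p\le p(0)\le e^{n+1}$. In that case the bound $\varphi(u)\le|u-1|\max(1,\log u)$ gives $D\le(n+1)\epsilon^1_\Lambda(1)$. This proves the lower bound.

The upper bound is the usual truncation argument (cf. [6], [9]). Take $B=\{\|z\|^2\le n\beta\}$ in (5). Then $\int p_1\,dm=\mathbb P\{\mathsf Z\in B\}\le e^{-nI(\beta)}$, and
$$\frac1V\int g_2^2=\Big(\frac\gamma{4\pi}\Big)^{n/2}\mathbb P\{\mathsf U\notin B\}\le\Big(\frac{e\beta}2\Big)^{n/2}e^{-nI(2\beta)}=e^{-2nI(\beta)} .$$
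Since $|p-1|\le p_1+|p_2-1|$, we get $\mathbb E\,\epsilon^1_\Lambda(1)\le(1+\sqrt2)e^{-nI(\beta)}$. ∎

Both exponents are asymptotic to $(1-\beta)^2/4$ as $\beta\to1$. They differ at every fixed $\beta$ in this range, and we do not determine the optimal $L^1$ exponent.

### E. Smaller VNRs

By Corollary 2, finding $D_n^*(\gamma)$ asymptotically for $\gamma\le\pi e$ is equivalent to minimizing the Gaussian energy of a lattice. Any extension of Proposition 2 to larger $\alpha$ therefore extends Theorem 2. A solution for all $\gamma$ would also settle the exponential rate of lattice sphere packing, as we now show.

Let $h_n$ be Hermite's constant, fix $\gamma\le2$, and put $t=4\pi^2h_n/\gamma$. The Minkowski–Hlawka bound $h_n\ge(1-o(1))n/(2\pi e)$ gives $t\ge n$ for large $n$. Every lattice with VNR $\gamma$ has a vector $\xi\ne0$ with $\|\xi\|^2\le t$, so $\chi\ge2e^{-t}$.

If $\Lambda^*$ is a densest lattice, then all $\xi\ne0$ have $\|\xi\|^2\ge t$. By a packing argument, at most $3^n(s/t)^{n/2}$ of them have $\|\xi\|^2\le s$. Hence
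$$\chi\le3^n\int_t^\infty(s/t)^{n/2}e^{-s}ds\le2\cdot3^ne^{-t}.$$
Corollary 2 now gives
$$\left|-\frac1n\log D_n^*(\gamma)-\frac{4\pi^2}\gamma\cdot\frac{h_n}n\right|\le\log3+o(1).$$
Multiplying by $\gamma$ and letting $\gamma\to0$ recovers $\limsup_n h_n/n$ from the optimal KL exponents.

## V. Conclusions and perspectives

For fixed $\pi e<\gamma<2\pi e$ with $\gamma\ne2\pi\sqrt e$, no lattice improves on the KL flatness factor of a typical random lattice by more than a factor $1+o(1)$. Below the exponential threshold $e^{-nE_c}$, with any fixed margin in the exponent, the KL flatness factor of every lattice is asymptotically determined by its theta series.

Several questions remain. We have not found the prefactor at $\gamma=2\pi\sqrt e$. For the $L^1$ flatness factor, it is natural to ask whether $I(\beta)$ in Corollary 3 is optimal. Our method does not decide this, since it would require control of $p-1$ at exponentially small amplitudes.

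Finally, our converse concerns the flatness factor and the extractor of Remark 1. The leakage of the full key agreement protocol of [1] also depends on the two finer lattices of its chain, and we make no claim about its optimal value.

## Appendix A. Proof of Lemma 3

Let $\Theta(t)=\sum_\xi e^{-t\|\xi\|^2}=Vf_{\sqrt{2t},\Lambda}(0)$. The pointwise bound $f_\sigma\le2^{n/2}f_{\sqrt2\sigma}$ gives $\Theta(t/2)\le2^{n/2}\Theta(t)$. Also $\Theta(1)=1+\chi$.

If $\chi<e^{-4n}$, then every $\xi\ne0$ has $\|\xi\|^2>4n$. Hence
$$\max|p-1|\le\sum_{\xi\ne0}e^{-\|\xi\|^2/2}\le e^{-n}\Theta(\tfrac14)\le e^{-n}2^n(1+\chi)\le2(2/e)^n .$$

Suppose now that $\chi\ge e^{-4n}$, so that $1+\chi\le2e^{4n}\chi$. For $k\le3$, the function $s^ke^{-s/2}$ is decreasing on $[10n,\infty)$. Splitting the sum at $\|\xi\|^2=10n$ gives
$$M_k\le(10n)^k\big(\chi+e^{-5n}\Theta(\tfrac12)\big)\le(10n)^k\big(1+2(\sqrt2/e)^n\big)\chi\le3(10n)^k\chi .\qquad∎$$

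## Appendix B. Proof of Lemma 6

The variable $\|\mathsf Z\|^2/2$ has the Gamma distribution with shape $n/2$. For $s>-ny/2$, this gives
$$q_n=\frac{(ny/2)^{n/2-1}e^{-ny/2}}{\Gamma(n/2)},\qquad\frac{q_n(s)}{q_n}=\Big(1+\frac{2s}{ny}\Big)^{n/2-1}e^{-s}.$$
Part 1 follows from these expressions and Stirling's formula.

For part 2, note that
$$\frac1V\int h(g)=\mathbb E\Big[\frac{h(g(\mathsf Z))}{g(\mathsf Z)}\Big]=\int h(e^{-s})\,e^sq_n(s)\,ds .$$
We have $q_n(s)\le q_ne^{\kappa_ns}$, where $\kappa_n=\nu(1-2/n)-1\to\nu-1\in(0,1)$. Moreover, $h(e^{-s})e^s\le C\min\{e^{-s},\log(2+e^{-s})\}$. Dominated convergence and the substitution $u=e^{-s}$ give the claim.

For part 3, two integrations by parts and Euler's beta integral give
$$c_y=\frac1{\nu(\nu-1)}\int_0^\infty\frac{u^{1-\nu}}{1+u}\,du=\frac\pi{\nu(\nu-1)|\sin\pi\nu|}.\qquad∎$$

## References

[1] L. Luzzi, C. Ling and M. R. Bloch, "Optimal rate-limited secret key generation from Gaussian sources using lattices," arXiv:2206.10443.

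[2] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, 2007.

[3] C. Ling, L. Luzzi, J.-C. Belfiore and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," *IEEE Trans. Inf. Theory*, 2014.

[4] K.-M. Chung, D. Dadush, F.-H. Liu and C. Peikert, "On the lattice smoothing parameter problem," arXiv:1412.7979.

[5] L. Liu, Y. Yan and C. Ling, "Achieving secrecy capacity of the Gaussian wiretap channel with polar lattices," *IEEE Trans. Inf. Theory*, 2018.

[6] T. Debris-Alazard, L. Ducas, N. Resch and J.-P. Tillich, "Smoothing codes and lattices: systematic study and new bounds," arXiv:2205.10552.

[7] G. D. Forney, M. D. Trott and S.-Y. Chung, "Sphere-bound-achieving coset codes and multilevel coset codes," *IEEE Trans. Inf. Theory*, 2000.

[8] M. B. Parizi, E. Telatar and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," *IEEE Trans. Inf. Theory*, 2017.

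[9] S. Yagli and P. Cuff, "Exact exponent for soft covering," *IEEE Trans. Inf. Theory*, 2019.

[10] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

[11] K. Li, Y. Yao and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," *IEEE Trans. Inf. Theory*, 2023.

[12] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, 1994.

[13] A. Ingber, R. Zamir and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, 2013.

[14] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, 2005.

[15] Y. Ben-Haim and S. Litsyn, "Improved upper bounds on the reliability function of the Gaussian channel," *IEEE Trans. Inf. Theory*, 2008.

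[16] Y. Domb, R. Zamir and M. Feder, "The random coding bound is tight for the average linear code or lattice," arXiv:1307.5524.

[17] H. Mirghasemi and J.-C. Belfiore, "The semantic secrecy rate of the lattice Gaussian coding for the Gaussian wiretap channel," *IEEE Inf. Theory Workshop*, 2014.

[18] D. Dadush and O. Regev, "Towards strong reverse Minkowski-type inequalities for lattices," arXiv:1606.06913.

[19] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, 2024.

[20] H. Cohn and M. de Courcy-Ireland, "The Gaussian core model in high dimensions," *Duke Math. J.*, 2018; arXiv:1603.09684.

[21] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, 2017.

[22] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[23] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.
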